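# Supervised Clustering with Noisy Merges: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In supervised clustering an algorithm proposes clusterings of $m$ points, and a teacher replies by asking for a split or a merge. Awasthi and Zadeh introduced a noisy version of this model, in which a merge request only promises that an $\eta$ fraction of each of the two clusters comes from one target cluster. They solved it for intervals on a line. We determine exactly which concept classes tolerate this noise. For any fixed number of clusters and any fixed $0<\eta<1$, a class can be clustered with $O(\log m)$ requests if its coslicing dimension is finite, and needs $\Theta(m)$ requests otherwise. Hence a noisy teacher, who decides what to comment on, can teach exactly the classes that can be recovered with logarithmically many same-cluster queries of the algorithm's choosing. For $\eta\ge 1/2$ the number of requests is polynomial in the dimension, the number of clusters and $\log m$. We also classify the classes that tolerate arbitrary merge noise. Hyperplanes tolerate arbitrary noise, rectangles tolerate every fixed $\eta>0$, and halfplanes tolerate no fixed $\eta<1$.

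## 1 Introduction

A person who could never sort a large collection by hand can often criticize a sorting made by a machine. An editor shown groups of articles will notice that one group mixes two stories, or that two groups cover the same story. Balcan and Blum [BB08] made this feedback the basis of a model of clustering. Each of the $k$ target clusters is defined by a concept from a known class $C$. The algorithm proposes a clustering, and the teacher asks it to split an impure cluster or to merge two clusters whose union is pure. Awasthi and Zadeh [AZ10] showed that $k\log|C|$ requests always suffice. Lelkes and Reyzin [LR15] gave algorithms for linear classes, along with cryptographic lower bounds.

These results assume that the teacher checks every point of two clusters before asking to merge them. The editor will not do that. For this reason Awasthi and Zadeh proposed the *$\eta$ noise model*, in which a merge may be requested as soon as an $\eta$ fraction of each cluster lies in a common target cluster. They gave an algorithm for intervals that uses $O(k\log^2_{1/(1-\eta)}m)$ requests. They also showed that intervals need $\Omega(m)$ requests under *arbitrary noise*, where one point on each side is enough to justify a merge. They asked for algorithms for geometric classes in their new models, and for connections between these models and query learning.

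Later work approached noise from other directions. Awasthi, Balcan and Voevodski [ABV17] handle noisy merges when the target is stable with respect to a given similarity function. Their algorithms rely on the target being a pruning of a known tree. Emamjomeh-Zadeh and Kempe [EK17] allow each response to be wrong with some probability. In the $\eta$ noise model, by contrast, every merge may be imprecise in an adversarial way. To our knowledge, no algorithm for general concept classes was known in this model, or even for rectangles in the plane.

More is known when the algorithm may ask whether two points of its choice are in the same cluster [AKB16]. Bressan, Cesa-Bianchi, Lattanzi and Paudice [BCLP21] proved that $O(\log m)$ such queries suffice when the *coslicing dimension* of $C$ is finite, and that $\Omega(m)$ are needed otherwise. Black, Mazumdar, Saha and So [BMSS26] give tight bounds for boxes with label queries. The general algorithms in that setting obtain the labels of random points. Our teacher never labels a point and cannot be directed to any part of the data. If a proposal permits even one uninformative request, the teacher may make that request every time.

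### 1.1 Contributions

We classify all concept classes in both noise models of [AZ10] (Theorem 2.1). In the $\eta$ noise model there is a single obstruction: a large set in which any point could be the only outlier. This is also the obstruction for same-cluster queries, so the two models have the same tractable classes. Under arbitrary noise, the interval example of [AZ10] is the only further obstruction.

The main work is in the upper bounds. Let $b$ be the coslicing dimension of $C$.

| Teacher | Number of requests |
|---|---|
| $\eta\ge 1/2$ | $O(kb^2\log^2 m)$ |
| any $\eta>0$ | $(kb)^{O(b^2)}\,\eta^{-O(b)}\log m$ |
| any $\eta<1$, lower bound | $\lfloor(1-\eta)\min(b,m)/4\rfloor$ |

Both upper bounds come from a partition theorem. Given a distribution over concepts, we partition the points so that a random concept rarely distinguishes two points of one part, yet has a noticeable chance of separating any two parts almost completely. Every request about such a partition is informative.

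For rectangles, hyperplanes and polytopes with a fixed set of slopes, our $\eta$ noise algorithms run in polynomial time in fixed dimension. They also work when the teacher sees a different set of points at each step, as in the dynamic model of [AZ10]. Finally, if the teacher overlooks small impurities when requesting splits, every class of finite VC-dimension can be clustered approximately. This includes linear separators.

## 2 The model

Concepts are subsets of a domain $X$. The *trace* of a concept $c$ on a set $Z$ is $c\cap Z$. The algorithm receives a set $S\subseteq X$ of $m\ge2$ points. A *$C$-clustering* of $S$ is a partition of $S$ into nonempty traces of concepts in $C$. The target is a $C$-clustering with at most $k$ clusters, where $k\ge 2$. A set is *pure* if it lies inside one target cluster. Each step goes as follows.

1. The algorithm proposes any partition of $S$.
2. The teacher makes any valid request. The request $split(h)$ is valid if $h$ is not pure. In the $\eta$ noise model, $merge(h,h')$ is valid if some target cluster $c$ has $|c\cap h|\ge\eta|h|$ and $|c\cap h'|\ge\eta|h'|$. Under arbitrary noise, it is valid if some target cluster meets both $h$ and $h'$.

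The interaction ends when no request is valid, which happens exactly when the proposal is the target. Starting from singletons and obeying every merge takes fewer than $m$ requests in either model.

A family of sets *slices* a finite set $Z$ if $Z\setminus\{z\}$ is a trace on $Z$ for every $z\in Z$ [Kiv95]. It *coslices* $Z$ if every $\{z\}$ is a trace on $Z$ as well [BCLP21]. The *slicing dimension* and *coslicing dimension* are the suprema of the sizes of such sets. A *ladder* is a set $\{x_1,\dots,x_n\}$ on which both $\{x_1,\dots,x_i\}$ and $\{x_{i+1},\dots,x_n\}$ are traces, for every $1\le i<n$. All three properties pass to subsets.

**Theorem 2.1.** *Fix any concept class $C$ and any $k\ge2$.*

1. *For every fixed $0<\eta<1$, the class can be clustered in the $\eta$ noise model with $O(\log m)$ requests if its coslicing dimension is finite. Otherwise $\Theta(m)$ requests are needed in the worst case.*
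2. *Under arbitrary noise, the class can be clustered with $O(\log m)$ requests if its coslicing dimension is finite and its ladders have bounded size. Otherwise $\Theta(m)$ requests are needed in the worst case.*

We prove the lower bounds next, and the upper bounds in Sections 3 and 4.

### 2.1 Lower bounds

The bounds below hold for randomized algorithms. "Needs $q$ requests" means that for some target and teacher, at least $q$ requests are made with probability at least $1/2$.

**Lemma 2.2.** *Consider a list of $N$ possible targets. Suppose every proposal admits a request that is invalid for at most $s$ of them. Then every algorithm needs $\lfloor N/(2s)\rfloor$ requests.*

*Proof.* Fix one such request for each proposal, and let the teacher make it whenever it is valid. Fix the algorithm's coins, and feed it these requests regardless of validity. The first $q$ requests are all valid for at least $N-qs$ targets. For $q=\lfloor N/(2s)\rfloor$ this is at least half of the list. Averaging over the coins gives the claim. $\square$

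**Theorem 2.3.** *On a cosliced set of $m$ points, every algorithm needs $\lfloor(1-\eta)m/4\rfloor$ requests in the $\eta$ noise model, and hence also under arbitrary noise. On a ladder of $m$ points, every algorithm needs $\lfloor(m-1)/2\rfloor$ requests under arbitrary noise.*

*Proof.* All targets below have two clusters, so a proposal with one part can always be split. Assume it has at least two parts.

On a cosliced set, use the targets $\{\{z\},S\setminus\{z\}\}$ and ask to merge any two parts. The large cluster justifies this request unless $z$ lies in one of the two parts and that part has fewer than $1/(1-\eta)$ points. So we may take $s=2/(1-\eta)$.

The ladder is the example of [AZ10]. Use the $m-1$ divisions into a prefix and a suffix. Some consecutive points $x_i,x_{i+1}$ lie in different parts. Merging those parts is valid unless the prefix ends at $x_i$, so $s=1$. $\square$

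The logarithm in part 1 of Theorem 2.1 cannot be removed in general. When $k=2$, among any three proposed parts one of the three splits or three merges is valid even without noise. A wrong proposal with fewer parts admits at most three possible requests, one of them valid. The teacher can therefore keep $(N-1)/6$ of $N$ candidates alive. On a ladder this forces a deterministic algorithm to use $\Omega(\log m)$ requests.

## 3 $\eta$ noise model

Let $b\ge1$ be an upper bound on the coslicing dimension of $C$. A request that is valid for $\eta>1/2$ is also valid for $\eta=1/2$, so in designing algorithms we may assume $\eta\le1/2$.

### 3.1 Candidate clusters

The algorithm works with a family $F$ of candidate clusters. The next two lemmas adapt standard facts about slicing (see [Kiv95, BCLP21]).

**Lemma 3.1.** *There is a family $F$ of traces on $S$, of slicing dimension at most $b$, that contains every cluster of every $C$-clustering of $S$. It can be computed from the list of traces in time polynomial in $m^b$ and the length of the list.*

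*Proof.* Discard a trace $c$ if there are a set $Z\subseteq S$ of $b+1$ points and a point $z\in Z$ such that $c\cap Z=Z\setminus\{z\}$ but $\{z\}$ is not a trace on $Z$. A cluster of a $C$-clustering is never discarded, because the cluster containing $z$ would have trace $\{z\}$. If the remaining family sliced a set of $b+1$ points, then $C$ would coslice that set. $\square$

The *dual VC-dimension* of $F$ is the largest $n$ such that some $n$ members of $F$ have all $2^n$ membership patterns realized by points.

**Lemma 3.2.** *Let $F$ be a family of subsets of $S$ with slicing dimension at most $b$.*

1. *Every $h\subseteq S$ has a subset $B$ of at most $b$ points such that every member of $F$ containing $B$ contains $h$.*
2. *The VC-dimension and dual VC-dimension of $F$ are at most $b$. In particular $|F|\le(m+1)^b$.*

*Proof.* Take a minimal $B\subseteq h$ such that every member containing $B$ contains $h$. For each $z\in B$, some member contains $B\setminus\{z\}$ but not $h$, and so misses $z$. Thus $B$ is sliced.

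A shattered set is sliced. If $c_1,\dots,c_n$ realize all membership patterns, choose $z_i$ lying in all of them except $c_i$. Then $\{z_1,\dots,z_n\}$ is sliced. The bound on $|F|$ is Sauer's lemma. $\square$

### 3.2 A generic algorithm

A distribution $p$ on $F$ defines a distance between points,
$$\rho(x,y)=\Pr_{c\sim p}[\,c\text{ contains exactly one of }x,y\,].$$
A concept $c$ *separates* two sets $h,h'$ if, possibly after exchanging them,
$$|c\cap h|>(1-\eta)|h|\quad\text{and}\quad|c\cap h'|<\eta|h'|.$$
A partition of $S$ is *$(r,\delta)$-separated* for $p$ if every part has $\rho$-diameter at most $r$, and every two distinct parts are separated by a concept drawn from $p$ with probability at least $\delta$.

The second condition must hold for all pairs of parts, because the teacher chooses the pair. We construct such partitions in Sections 3.3 and 3.4. Given them, we use multiplicative updates in the style of Winnow [Lit88]. Set $r=1/(4kb)$.

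1. Give every $c\in F$ weight 1.
2. Normalize the weights to a distribution $p$. Propose a partition that is $(r,\delta)$-separated for $p$.
3. On $merge(h,h')$, give weight zero to every concept that separates $h$ and $h'$.
4. On $split(h)$, pick any $a\in h$. Double the weight of every concept that contains $a$ but not all of $h$.
5. Return to step 2.

**Theorem 3.3.** *If step 2 can always be carried out, the algorithm finds the target after at most $(5k/2+1/\delta)\ln|F|$ requests.*

*Proof.* Let $c_1,\dots,c_{k'}$ be the target clusters, where $k'\le k$. Define
$$\Psi=\sum_{i=1}^{k'}\ln\frac1{p(c_i)}.$$
This quantity starts at $k'\ln|F|$ and is never negative.

Suppose the request is $merge(h,h')$. If some $c_i$ contained more than a $1-\eta$ fraction of $h$, no other target cluster could contain an $\eta$ fraction of $h$. Validity would then force $c_i$ to contain an $\eta$ fraction of $h'$. The same holds with $h$ and $h'$ exchanged. Hence no target cluster separates $h$ and $h'$, and none loses weight. At least a $\delta$ fraction of the total weight is removed, so $\Psi$ falls by at least $k'\delta$.

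Suppose the request is $split(h)$. Each weight is multiplied by $1+g(c)$, where $g(c)\in[0,1]$ is the indicator that $c$ is doubled. We claim that
$$\sum_i g(c_i)\ge1\qquad\text{and}\qquad \mathbb E_{c\sim p}\,g(c)\le\frac1{4k}.\tag{1}$$
The first inequality holds because the target cluster containing $a$ does not contain $h$. For the second, take $B\subseteq h$ from Lemma 3.2. Every doubled concept contains $a$ and misses a point of $B$. Therefore $\mathbb E\,g\le\sum_{z\in B}\rho(a,z)\le br=1/(4k)$.

Since $\ln(1+u)\ge u\ln2$ on $[0,1]$, (1) shows that $\Psi$ falls by at least
$$\ln2-k'\ln\Big(1+\frac1{4k}\Big)\ge\ln 2-\frac14>\frac25.$$
So there are at most $(5k/2)\ln|F|$ splits and at most $(1/\delta)\ln|F|$ merges. $\square$

### 3.3 Separated partitions for $\eta=1/2$

Here we need no assumption on $F$. We trade the cost of rounding each concept to its majority on each part against the entropy of the partition. Objectives of this kind are familiar from entropy-constrained quantization [CLG89]. Let $\theta=r/(2\ln m+3)$, and define
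$$\operatorname{cost}(h)=\mathbb E_{c\sim p}\min(|h\cap c|,|h\setminus c|),\qquad
\Phi(P)=\sum_{h\in P}\Big(\operatorname{cost}(h)+\theta|h|\ln\frac m{|h|}\Big).$$
A *move* either unites two parts, or detaches one point from its part as a new singleton.

1. Start with the partition into singletons.
2. While some move lowers $\Phi$ by at least $\theta/4$, make that move.

**Theorem 3.4.** *Let $\eta=1/2$. For every distribution $p$ on a finite family of sets and every $r>0$, this procedure makes at most $4m\ln m$ moves and returns an $\big(r,\ r/(2\ln m+3)\big)$-separated partition.*

*Proof.* The potential starts at $\theta m\ln m$ and is never negative. This bounds the number of moves.

*Separation.* Take two final parts $h,h'$ of sizes $s\ge s'$. Uniting them lowers the entropy term of $\Phi$ by
$$\theta\Big(s\ln\big(1+\tfrac{s'}s\big)+s'\ln\big(1+\tfrac s{s'}\big)\Big)\ge(2\ln2)\,\theta s'.$$
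For a concept $c$, put $u=|h\cap c|-|h\setminus c|$, and define $u'$ likewise for $h'$. Then $\min(|h\cap c|,|h\setminus c|)=(s-|u|)/2$. So uniting the parts raises the cost due to $c$ by
$$\tfrac12\big(|u|+|u'|-|u+u'|\big).$$
This is zero unless $uu'<0$, that is, unless $c$ separates $h$ and $h'$. In that case it equals $\min(|u|,|u'|)\le s'$. If the probability of separation were below $\theta$, uniting the parts would lower $\Phi$ by at least $(2\ln2-1)\theta s'>\theta/4$. The procedure would not have stopped.

*Diameter.* Take a final part $h$ of size $s\ge2$. For each $c$, let $M_c$ be the larger of $h\cap c$ and $h\setminus c$, breaking ties arbitrarily. Put $e(x)=\Pr_{c\sim p}[x\notin M_c]$ for $x\in h$. Then $\operatorname{cost}(h)=\sum_{y\in h}e(y)$, and $\operatorname{cost}(h\setminus\{x\})\le\operatorname{cost}(h)-e(x)$. Singletons have cost zero. Detaching $x$ raises the entropy term by
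$$\theta\big(s\ln s-(s-1)\ln(s-1)\big)\le\theta(\ln m+1).$$
Since the procedure has stopped, $e(x)<\theta(\ln m+5/4)$ for all $x\in h$. If $c$ contains exactly one of $x,y\in h$, then one of them is outside $M_c$. Hence $\rho(x,y)\le e(x)+e(y)\le r$. $\square$

### 3.4 Separated partitions for every $\eta$

For small $\eta$, different majorities are not enough. The boundaries of the parts must follow the concepts closely, even on parts that hold a tiny share of $S$. We use the following consequence of the $\varepsilon$-net theorem [HW87, BEHW89], applied to symmetric differences, and of Sauer's lemma. Its use for covering a family by few classes goes back to Dudley [Dud78].

**Fact 3.5.** *Let $G$ be a family of subsets of a finite set $Y$, with VC-dimension at most $v$, where $v\ge1$. Let $\pi$ be a distribution on $Y$, and let $0<\gamma\le1/2$. With probability at least $1/2$, a sample of $O((v/\gamma)\log(1/\gamma))$ independent draws from $\pi$ has the following property: any two members of $G$ with the same trace on the sample have a symmetric difference of measure at most $\gamma$. The number of traces on the sample is at most a bound $N(\gamma)=(v/\gamma)^{O(v)}$.*

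Call such a sample a *$\gamma$-net*. We can also exchange the roles of points and concepts, identifying a point with the set of concepts that contain it. A net is then a list of concepts, and it divides $S$ into classes by membership pattern.

Suppose the VC-dimension and dual VC-dimension of $F$ are at most $v$, and let $0<r\le1/2$. Set
$$N=N(r/6),\qquad\beta=\frac{\eta}{4N^2},\qquad\gamma=\frac{\eta\beta}{4N},\qquad\delta=\frac r{6N(\gamma)}.$$

1. Choose an $(r/6)$-net of concepts for $p$. Call its nonempty classes of points *regions*. Let $\nu$ be the distribution that picks a uniformly random region and then a uniformly random point in it.
2. Choose a $\gamma$-net of points for $\nu$. Two concepts have the same *type* if they have the same trace on this net. A concept is *common* if its type has probability at least $\delta$ under $p$.
3. Choose an $(r/6)$-net of concepts for $p$ conditioned on being common. Call its nonempty classes of points *cells*.
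4. A *piece* is a nonempty intersection of a region $R$ with a cell. It is *large* if it has at least $\beta|R|$ points, and *small* otherwise. For each cell containing a large piece, create a part whose *core* is the union of the large pieces of that cell.
5. In each region, fix a largest piece. Add all small pieces of the region to the part containing that piece.

There are at most $N$ regions and at most $N$ cells. A largest piece of $R$ therefore has at least $|R|/N$ points and is large, so step 5 is well defined.

**Theorem 3.6.** *The resulting partition is $(r,\delta)$-separated, and $1/\delta=(v/r)^{O(v^2)}\eta^{-O(v)}$. In particular, $\delta$ does not depend on $m$. The partition can be found in expected time polynomial in $m$, $|F|$ and $1/\delta$.*

*Proof.* *Diameter.* There are at most $N(\gamma)$ types, so the concepts that are not common have total probability at most $\delta N(\gamma)=r/6$. It follows that each cell has diameter at most $r/6+r/6$. Each region has diameter at most $r/6$. Every point of a part shares a region with a point of the core, and the core lies in one cell. So each part has diameter at most $r$.

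*Separation.* The small pieces of a region $R$ together have at most $N\beta|R|=\eta|R|/(4N)$ points. This is at most $\eta/4$ times the size of its largest piece. Hence at most an $\eta/4$ fraction of any part lies outside its core.

Two distinct parts have their cores in different cells. We can therefore name them $h,h'$ so that some concept $c^*$ chosen in step 3 contains the core of $h$ and misses the core of $h'$. Let $c$ be any concept of the same type as $c^*$. Then $\nu(c\triangle c^*)\le\gamma$. Since $\nu$ gives each region mass at least $1/N$, every region $R$ satisfies
$$|(c\triangle c^*)\cap R|\le N\gamma|R|=\frac\eta4\,\beta|R|.$$
Thus $c$ differs from $c^*$ on at most an $\eta/4$ fraction of each large piece, and so of each core. Counting the points outside the cores as well, $c$ misses at most $\eta|h|/2$ points of $h$ and contains at most $\eta|h'|/2$ points of $h'$. So every concept of the type of $c^*$ separates $h$ and $h'$. This type has probability at least $\delta$, because $c^*$ is common.

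Finally, $N=(v/r)^{O(v)}$ and $1/\gamma=16N^3/\eta^2$, which gives the bound on $1/\delta$. Each net is found by sampling and checking all pairs. $\square$

We now apply Theorem 3.3 to the family of Lemma 3.1, with $r=1/(4kb)$, $v=b$ and $\ln|F|\le b\ln(m+1)$. This completes part 1 of Theorem 2.1.

**Corollary 3.7.** *A class of coslicing dimension at most $b$ can be clustered with $(kb)^{O(b^2)}\eta^{-O(b)}\log m$ requests for every $\eta>0$. For $\eta\ge1/2$ it can be clustered deterministically with $O(kb^2\log^2m)$ requests. Given $F$, the expected running time is polynomial in $m$, $|F|$ and the respective request bound.*

## 4 Arbitrary noise

Under arbitrary noise, approximate separation is of no use. We look instead for parts that have a noticeable chance of being pure and in different clusters.

In this section, $F$ is the family of all clusters of $C$-clusterings of $S$ with at most $k$ clusters. A sequence $x_1,\dots,x_n$ in $S$ is *independent* if, for every $i$, some member of $F$ contains $x_1,\dots,x_{i-1}$ but not $x_i$. The *height* $\ell$ is the greatest length of an independent sequence. A sliced set is independent in any order, so $|F|\le(m+1)^\ell$.

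### 4.1 An algorithm for classes of bounded height

Let $\delta=2^{-\ell}$. As in [BB08, AZ10], we maintain the set $V$ of possible targets that are consistent with all requests so far.

1. Start with the partition into singletons.
2. Look for two parts such that less than a $\delta$ fraction of $V$ makes both of them pure and puts them in different clusters. Unite them, and repeat until there is no such pair.
3. Propose the partition. Remove from $V$ every clustering for which the request is invalid, and return to step 1.

**Theorem 4.1.** *Under arbitrary noise, the algorithm finds the target after at most $2^\ell k\ell\ln(m+1)$ requests.*

*Proof.* For nonempty $h\subseteq S$, let $\bar h$ be the intersection of all members of $F$ that contain $h$, or $S$ if there are none. Let $\operatorname{rk}(h)$ be the greatest length of an independent sequence in $\bar h$. Let $q(h)$ be the fraction of $V$ for which $h$ is impure. Both $\operatorname{rk}(h)$ and $q(h)$ depend only on $\bar h$.

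If $\bar h\subsetneq\bar g$, then $\operatorname{rk}(h)<\operatorname{rk}(g)$. Indeed, a point of $\bar g\setminus\bar h$ is missed by some member of $F$ containing $\bar h$, so it extends any independent sequence in $\bar h$.

We claim that every part formed in steps 1 and 2 satisfies
$$q(h)\le(2^{\operatorname{rk}(h)}-1)\delta.$$
This holds for singletons. Suppose $g=h\cup h'$ is formed in step 2. If $\bar g$ equals $\bar h$ or $\overline{h'}$, the claim is inherited. Otherwise both ranks are smaller than $\operatorname{rk}(g)$. For $g$ to be impure, either one of $h,h'$ is impure, or both are pure and in different clusters. Therefore
$$q(g)\le q(h)+q(h')+\delta\le2(2^{\operatorname{rk}(g)-1}-1)\delta+\delta=(2^{\operatorname{rk}(g)}-1)\delta.$$

Each proposed part thus has $q(h)\le1-\delta$, and a split removes at least a $\delta$ fraction of $V$. So does a merge, by the stopping rule in step 2. The target is never removed, and initially $|V|\le|F|^k\le(m+1)^{k\ell}$. $\square$

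The next lemma completes part 2 of Theorem 2.1. It adapts the Ramsey argument that relates the eluder dimension to the star number and the threshold dimension [LKFS22].

**Lemma 4.2.** *If $C$ has coslicing dimension at most $b$ and no ladder of more than $\lambda$ points, then $\ell$ is bounded by a function of $k$, $b$ and $\lambda$.*

*Proof.* Let $x_1,\dots,x_\ell$ be independent. For each $i$, choose a $C$-clustering $T_i$ with at most $k$ clusters, numbered so that cluster 1 contains $x_1,\dots,x_{i-1}$ but not $x_i$. Color each pair $i<j$ by the number of the cluster of $x_j$ in $T_i$.

Let $n=\max(b+1,2\lambda+2)$. If $\ell$ is large enough in terms of $k$ and $n$, Ramsey's theorem gives $n$ indices whose pairs all have one color. Renumber them $1,\dots,n$.

If the color is 1, then $T_i$ divides these $n$ points into $\{x_i\}$ and the rest, so they are cosliced. If the color is not 1, keep only the points of even index. For odd $i$, the clustering $T_i$ divides them into those before $x_i$ and those after it. They therefore form a ladder of more than $\lambda$ points. Both cases are impossible. $\square$

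### 4.2 The exponential dependence is necessary

**Theorem 4.3.** *For every $n\ge2$ there is a class with $k=n$, $m=n2^n$ and height at most $2n+4$ for which every algorithm needs $2^{n-1}$ requests under arbitrary noise.*

*Proof.* Let $S=\{0,1\}^n\times\{1,\dots,n\}$. For $z\in\{0,1\}^n$, define a clustering $T_z$ as follows. Cluster $j$ consists of the point $(z,j)$ and all points $(u,i)$ such that $u$ first differs from $z$ at position $j$. Let $C$ consist of all these clusters. A *block* is the set of points $(u,i)$ for which $u$ has a given prefix. The blocks form a binary tree, and each concept is a block plus one point.

A proposal with one part can be split. Otherwise, take a minimal block that is not inside a single part. If it is a leaf $\{u\}\times\{1,\dots,n\}$, merge two parts that meet it. This is valid unless $z=u$. If it is not a leaf, its children lie in two different parts, and merging those parts is valid for every $z$. Indeed, if $z$ does not have the block's prefix, the block is pure. If it does, one child lies in a single cluster $j$, and the other child contains $(z,j)$. Lemma 2.2 now gives the lower bound.

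It remains to bound the height. Let $x_1,\dots,x_\ell$ be independent. For $4\le i\le\ell+1$, the blocks that miss at most one of $x_1,\dots,x_{i-1}$ pairwise intersect, so they are nested. Let $D_i$ be the smallest of them. Then $D_i\subseteq D_{i+1}$. Every concept containing $x_1,\dots,x_{i-1}$ contains $D_i$, so $x_i\notin D_i$. Now $D_{i+2}$ contains $x_i$ or $x_{i+1}$, while $D_i$ contains neither. A chain of blocks has at most $n+1$ members, so $\ell\le2n+4$. $\square$

By Corollary 3.7, the same class needs only $\operatorname{poly}(n)$ requests when $\eta\ge1/2$.

## 5 Clustering geometric concepts

In a set sliced by axis-parallel rectangles in $\mathbb R^d$, each point is the unique maximum or minimum of some coordinate. So the slicing dimension is at most $2d$. In the same way, it is at most $2s$ for polytopes whose facets use $s$ known slopes. For hyperplanes, an independent sequence is affinely independent, so the height and the slicing dimension are at most $d+1$. In each case the algorithms of Section 3 can take $F$ to be the family of all traces.

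On the other side, collinear points form a ladder for rectangles. Points on a circle are cosliced by halfplanes. We obtain the following.

**Corollary 5.1.**

1. *Rectangles and hyperplanes in $\mathbb R^d$ can be clustered with $O(kd^2\log^2m)$ requests for $\eta\ge1/2$, and with $(kd)^{O(d^2)}\eta^{-O(d)}\log m$ requests for every $\eta>0$. For fixed $d$, the expected time is polynomial in $m$, $k$ and $1/\eta$. The same holds for polytopes with $s$ known slopes, with $s$ in place of $d$.*
2. *Under arbitrary noise, hyperplanes can be clustered with $O(2^dkd\log m)$ requests, while rectangles need $\Omega(m)$.*
3. *For every fixed $\eta<1$, linear separators need $\Omega(m)$ requests, already in the plane.*

### 5.1 Approximate clustering of linear separators

The lower bound for linear separators uses a teacher who overlooks one outlier when merging but notices it when splitting. Say that the teacher has *tolerance* $\varepsilon$ if $split(h)$ is valid exactly when no target cluster contains more than a $1-\varepsilon$ fraction of $h$. Assume $0<\varepsilon\le1-\eta$.

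When such a teacher has no valid request, each part has more than a $1-\varepsilon$ fraction of its points in one target cluster. Different parts correspond to different target clusters, since otherwise a merge would be valid. So fewer than $\varepsilon m$ points are misplaced.

Run the algorithm of Section 3.2 on the family $F$ of all traces, with $r=\varepsilon/(2k)$. On $split(h)$, multiply the weight of each $c$ by $1+g(c)$, where
$$g(c)=\min\Big(1,\frac{f(c)(1-f(c))}\varepsilon\Big),\qquad f(c)=\frac{|c\cap h|}{|h|}.$$

**Theorem 5.2.** *Let $C$ have VC-dimension at most $v$, and let the teacher have tolerance $\varepsilon$. For $\eta\ge1/2$, the interaction ends after $O(kv\log^2m/\varepsilon)$ requests. For fixed $v$, $k$, $\varepsilon$ and any fixed $\eta>0$, it ends after $O(\log m)$ requests.*

*Proof.* The analysis of splits in Theorem 3.3 used only (1) and $0\le g\le1$. If $split(h)$ is valid, then $\sum_if(c_i)(1-f(c_i))\ge\varepsilon\sum_if(c_i)=\varepsilon$. Hence $\sum_ig(c_i)\ge1$. For independent uniform points $x,y\in h$,
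$$\mathbb E_{c\sim p}\,f(c)(1-f(c))=\tfrac12\,\mathbb E\,\rho(x,y)\le r/2.$$
Hence $\mathbb E\,g\le1/(4k)$, and (1) holds. Also $\ln|F|\le v\ln(m+1)$. The first claim follows from Theorem 3.4. The second follows from Theorem 3.6, since the dual VC-dimension is less than $2^{v+1}$. $\square$

For linear separators in $\mathbb R^d$ and $\eta\ge1/2$, this gives $O(kd\log^2m/\varepsilon)$ requests.

## 6 Dynamic model

In the dynamic model of [AZ10], the target is a $C$-clustering of a known space $X$ of $n$ points. At each step an arbitrary batch of $m$ points arrives, and the algorithm clusters that batch. The teacher makes a request or stays silent. That paper assumes the requests are noise-free. We allow $\eta$ noise as well.

Build $F$ once, applying Lemma 3.1 to all of $X$. At each step, propose a separated partition of the current batch for the current weights. Update the weights as in Section 3.2 when a request is made, and leave them unchanged otherwise.

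**Theorem 6.1.** *For a class of coslicing dimension at most $b$, the total number of requests in the dynamic model with $\eta$ noise is at most $(kb)^{O(b^2)}\eta^{-O(b)}\log n$. For $\eta\ge1/2$ it can be made $O(kb^2\log m\log n)$.*

*Proof.* Restricting $F$ to a batch does not increase its slicing dimension. So Lemma 3.2 and Theorems 3.4 and 3.6 apply to each batch. The potential $\Psi$ depends only on the weights and the target, and the analysis of a request involves only the batch on which it is made. Theorem 3.3 therefore holds unchanged, with $\ln|F|\le b\ln(n+1)$. $\square$

## 7 Conclusions and open problems

We have determined which concept classes can be clustered with few requests under each of the two kinds of merge noise in [AZ10]. Without noise, finite VC-dimension is enough. Any fixed amount of noise reduces the tractable classes to those that are tractable with same-cluster queries. No further class is lost until the noise becomes arbitrary, when exactly the classes with unbounded ladders drop out. The following questions remain.

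1. For a fixed $\eta<1/2$, our bound is exponential in $b^2$, while our lower bound is linear in $b$. Do $\operatorname{poly}(k,b,\log m)$ requests suffice?
2. For $\eta\ge1/2$, can the factor $b^2$ be reduced to $b$?
3. Our running times are polynomial in the number of traces, and hence exponential in the geometric dimension. Which natural classes admit noise-tolerant algorithms whose time is polynomial in the dimension?
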